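\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eins}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal Classification Rates with Limited Space and Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localized learning methods are meant to save space and time without losing accuracy. We determine how far this can go for binary classification under margin conditions. For every sample size $n$, memory size $S$, and number $T$ of passes over the data, we find, up to logarithmic factors, the smallest excess risk that any algorithm can guarantee. The assumptions are a noise exponent, a margin-noise exponent, an optional lower control of the noise by the distance to the decision boundary, and a bound on the box dimension of this boundary. Neither smoothness nor a density is assumed. If the boundary is a hypersurface, one pass in nearly linear time attains the minimax rate with essentially no more memory than it takes to write down the classifier. For thinner boundaries a trade-off governed by the product $nST$ can appear. Once the noise exponent is fixed, the lower control has no influence on the minimax rate, but it does change this trade-off. A single algorithm attains all our rates without knowing any of the exponents. The lower bound combines moment matching with an analytic continuation of the law of a communication protocol.
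\end{abstract}

\section{Introduction}

On large data sets the choice of a learning method is often dictated by memory and running time. Localized support vector machines (SVMs) respond to this by cutting the input space into cells and solving a small problem on each cell, see Meister and Steinwart (2016) and Thomann et al.\ (2017). Blaschzyk and Steinwart (2022) analyzed these methods under margin conditions. Their bounds improve as the cells shrink, so that training gets cheaper and more accurate at the same time. In the best case the dimension $d$ in the exponent is replaced by the dimension $d-1$ of the decision boundary. Below a certain cell size their bounds deteriorate. This raises the question of how little space and time such rates require.

The margin conditions in question are the noise exponent of Mammen and Tsybakov (1999), the margin-noise exponent, and a condition that confines critical noise to the vicinity of the decision boundary, see Steinwart and Christmann (2008, Chap.~8) and Blaschzyk and Steinwart (2018). Under these conditions a good classifier needs a fine resolution $h$ only along the boundary. It can therefore be stored in about $h^{-(d-1)}$ bits, while a uniform partition has $h^{-d}$ cells. It is not clear that the classifier can also be \emph{found} in the smaller space. The natural plan is to refine only those coarse cells that meet the boundary. However, the posterior probability is not assumed to be continuous, and a coarse cell containing a small island of the other class produces the same label counts as a slightly noisier cell without it. Thus label counts at coarse scales do not tell where to refine.

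In this paper we answer the question for all algorithms that read the data sequentially. We allow the boundary to have any box dimension $b\in(0,d]$ and show that, with $n$ samples, $S$ bits and $T$ passes, the optimal excess risk is
\[
 \max\bigl\{\,n^{-\beta/\sigma},\ S^{-\beta/b},\ (nST)^{-\beta/(\sigma+\mu)}\bigr\}
\]
up to logarithmic factors. Here $\beta$ is the margin-noise exponent, and $\sigma,\mu$ are given in \eqref{eq:exponents}. The first term is the statistical limit and the second is the cost of storing the classifier. The third is the cost of searching for the boundary, and it depends on the product of the space $S$ and the reading time $nT$. For $b\ge d/2$ the search turns out to be free. For smaller $b$ it can be the dominant cost, and it is the only one of the three costs that depends on the lower control of the noise once the other exponents are fixed.

The upper bound reverses the natural plan. We test a sparse random selection of \emph{fine} cells and use the few hits to decide which \emph{coarse} cells to keep. The memory consumption is bounded by separating cells near the boundary from cells far from it. This idea is due to Blaschzyk and Steinwart (2018), who used it to bound the risk. The lower bound requires a tool for detection problems in which both hypotheses are mixtures. We provide it in Lemma~\ref{lem:protocol}, which may be useful elsewhere.

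Section~\ref{sec:pre} contains the assumptions and the computational model. In Section~\ref{sec:main} we state the results and describe the algorithm, and in Section~\ref{sec:comp} we relate them to earlier work. The proofs are in Section~\ref{sec:proofs}. The appendices collect facts on margin conditions and the geometric constructions.

\section{Preliminaries}\label{sec:pre}

Let $Y:=\{-1,1\}$ and let $D:=((x_1,y_1),\dots,(x_n,y_n))$ be drawn independently from a distribution $P$ on $[0,1)^d\times Y$. We write $X$ for the support of the marginal $P_X$ and fix a version $\eta:X\to[0,1]$ of $P(y=1|x)$. The sets on which $\eta>1/2$, $\eta<1/2$ and $\eta=1/2$ are denoted by $X_1$, $X_{-1}$ and $X_0$. The distance to the decision boundary is $\Delta_\eta(x):=\operatorname{dist}(x,X_{\mp1})$ for $x\in X_{\pm1}$, and $\Delta_\eta:=0$ on $X_0$. With
\[
 \nu(A):=\int_A|2\eta-1|\,dP_X,
\]
the excess classification risk of $g:[0,1)^d\to Y$ is $\cE(g):=\nu(\{g\neq\sign(2\eta-1)\})$.

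Fix $q\in[0,\infty)$, $\beta\in(0,\infty)$, $\zeta\in(0,\infty]$, $b\in(0,d]$ and $c\ge1$. The margin conditions read as follows.
\begin{itemize}
\item[\textbf{(NE)}] $P_X(\{|2\eta-1|<u\})\le(cu)^q$ for all $u>0$.
\item[\textbf{(MNE)}] $\nu(\{\Delta_\eta<u\})\le(cu)^\beta$ for all $u>0$.
\item[\textbf{(LC)}] $\Delta_\eta^\zeta\le c\,|2\eta-1|$ holds $P_X$-almost surely. For $\zeta=\infty$ nothing is required.
\end{itemize}

A \emph{cube of level $j$} is a product of $d$ intervals of the form $[k2^{-j},(k+1)2^{-j})\subset[0,1)$. We call a cube \emph{near} if the concentric cube of three times its side length meets both $X_1$ and $X_{-1}$, and \emph{far} otherwise. The parent of a near cube is near. On a near cube of level $j$ we have $\Delta_\eta\le2\sqrt d\,2^{-j}$. On a far cube of level $j$ the function $2\eta-1$ does not change sign, and $\Delta_\eta\ge2^{-j}$ outside $X_0$. Our geometric assumption is a box-counting condition in the spirit of Scott and Nowak (2006).
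\begin{itemize}
\item[\textbf{(B)}] The sets $X_1$ and $X_{-1}$ are nonempty, $P_X(X_0)=0$, and for every $j\ge0$ at most $c\,2^{bj}$ cubes of level $j$ are near.
\end{itemize}
The requirement $P_X(X_0)=0$ is automatic if $q>0$. Blaschzyk and Steinwart (2022) assume that $X_0$ is the common relative boundary of $X_1$ and $X_{-1}$ and is a Lipschitz image of a bounded subset of $\mathbb R^{d-1}$, and they use this to count cells. If $X$ is convex, their assumption gives the count in (B) with $b=d-1$, since the tripled version of a near cube then meets $X_0$. Values $b<d-1$ describe classes that come close to each other only along a thin set, such as clusters with a few lines of contact.

Let $\cP$ be the set of distributions satisfying these four assumptions. Throughout we assume
\begin{equation}\label{eq:normal}
 \zeta(q+1)\ge\beta .
\end{equation}
This is only a normalization: otherwise (NE) holds with the larger exponent $\beta/\zeta-1$, by Lemma~\ref{lem:margin}.

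An \emph{$(n,S,T)$-learner} reads $D$ from beginning to end at most $T$ times. Between two consecutive samples it keeps only a state in $\{0,1\}^S$. The new state is an arbitrary measurable function of the old state, the current sample, the number of steps made so far, and a random seed that is independent of $D$. The output $g_D$ is determined by the final state and the seed.

The letter $C$ and the constants hidden in $\lesssim$, $\gtrsim$ and $\simeq$ depend only on $d,b,\beta,q,\zeta,c$. The same holds for the threshold behind the phrase ``for large $n$''. We often use that a binomial variable $B$ satisfies
\begin{equation}\label{eq:chernoff}
 \Pr(B\ge2\,\E B+x)\le e^{-x}\quad(x>0),\qquad\Pr(B\le\E B/2)\le e^{-\E B/8}.
\end{equation}

\section{Classification Rates}

\subsection{Learning Rates with Limited Space and Time}\label{sec:main}

Put
\[
 \theta:=\frac q{q+1},\qquad\delta:=\min\{\beta,d-b\},\qquad\omega:=\frac{\zeta(q+1)-\beta}{\zeta(q+1)-\delta}\in[0,1],
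\]
where $\omega:=1$ if $\zeta=\infty$ or if the denominator vanishes. The sample exponent and the memory exponent are
\begin{equation}\label{eq:exponents}
 \sigma:=(2-\theta)\beta+b,\qquad\mu:=\max\bigl\{\,b,\ \ b+\omega(\theta\delta-b),\ \ \delta-(1-\theta)\beta\,\bigr\}.
\end{equation}
Note that $b\le\mu\le\max\{b,\theta\delta\}\le\sigma$. Finally, let
\begin{equation}\label{eq:rate}
 \rho(n,S,T):=\max\bigl\{\,n^{-\beta/\sigma},\ S^{-\beta/b},\ (nST)^{-\beta/(\sigma+\mu)}\bigr\}.
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
For all $n\ge2$ and $S,T\ge1$ there is an $(n,S,T)$-learner, depending only on $d,n,S,T$, such that for all values of $b,\beta,q,\zeta,c$
\[
 \sup_{P\in\cP}\E\,\cE(g_D)\le C(\log_2n)^C\rho(n,S,T).
\]
Its expected running time is at most $C\,nT(\log_2n)^C$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a $c_0=c_0(d,b,\beta,q,\zeta)$ such that for all $c\ge c_0$, $n\ge2$ and $S,T\ge1$, every $(n,S,T)$-learner satisfies
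\[
 \sup_{P\in\cP}\E\,\cE(g_D)\ge\frac{\rho(n,S,T)}{C(\log_2n)^C}.
\]
\end{theorem}

In the next two remarks logarithmic factors are ignored.

\begin{remark}[Hypersurfaces]\label{rem:hyper}
If $b\ge\theta\delta$, then $\mu=b$, and the third term in \eqref{eq:rate} is at most a weighted geometric mean of the other two. This applies whenever $b\ge d/2$. In particular, for $d\ge2$ and $b=d-1$ the optimal excess risk is
\[
 \max\Bigl\{\,n^{-\frac{\beta(q+1)}{\beta(q+2)+(d-1)(q+1)}},\ \ S^{-\frac\beta{d-1}}\Bigr\},
\]
whatever the values of $T$ and $\zeta$. Our proof of the lower bound $S^{-\beta/b}$ uses only that the output has $S$ bits. Hence a single pass with $S$ bits is as good as unlimited computation followed by optimal compression to $S$ bits.
\end{remark}

\begin{remark}[The role of the lower control]\label{rem:lc}
In general, the minimax rate $n^{-\beta/\sigma}$ is attainable if and only if
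\[
 S\ge n^{b/\sigma}\qquad\text{and}\qquad ST\ge n^{\mu/\sigma}.
\]
The exponent $\zeta$ enters only through $\mu$. For example, let $d=3$, $b=1$, $\beta=4$ and $q=3$. For every $\zeta\in[1,\infty]$ the minimax rate is $n^{-2/3}$, and a classifier of this quality takes $n^{1/6}$ bits. Finding it in one pass takes $n^{1/6}$ bits if $\zeta=1$, $n^{2/9}$ bits if $\zeta=2$, and $n^{1/4}$ bits if $\zeta=\infty$.
\end{remark}

We next explain where $\mu$ comes from. To reach excess risk $h^\beta$ one has to label about $h^{-b}$ cubes of side $h$, each of $\nu$-mass about $h^{\beta+b}$. Suppose that these have been located up to distance $r$, that is, inside $r^{-b}$ cubes of side $r$. In each of the larger cubes the relevant small cubes can be outnumbered by similar-looking ones by a factor $(r/h)^\delta$. Here the exponent is limited to $d-b$ by volume and to $\beta$ by (MNE). Conditions (NE) and (LC) allow $|2\eta-1|$ on all these cubes to be as small as
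\[
 \psi_h(r):=\max\bigl\{\,r^\zeta,\ \bigl(h^\beta(r/h)^\delta\bigr)^{1-\theta}\bigr\},\qquad h\le r\le1,
\]
where $r^\zeta:=0$ for $\zeta=\infty$. Examining one small cube then occupies a counter while $h^{-\beta-b}/\psi_h(r)$ samples go by. To score one hit in each large cube, the product of space and time has to be
\begin{equation}\label{eq:W}
 W_h(r):=\frac{r^{-b}(r/h)^\delta}{h^{\beta+b}\,\psi_h(r)}.
\end{equation}
By Lemma~\ref{lem:mu}, the maximum of $W_h$ over $[h,1]$ is $h^{-\sigma-\mu}$.

We now describe the learner. Since $\mu\le\sigma$, replacing $S$ and $T$ by $\min\{S,n\}$ and $\min\{T,n\}$ does not change $\rho$. We therefore assume $S,T\le n$ and put
\[
 L:=\lceil\log_2n\rceil,\qquad n':=2\lfloor n/(2L^{16})\rfloor,\qquad S':=\lfloor S/L^{16}\rfloor,\qquad T':=\lceil T/L^{16}\rceil .
\]
If $S'=0$, or if $n$ is below a threshold depending on $d$, the output is constant. Otherwise the learner starts with $g\equiv1$ and performs $L^{13}$ rounds. A round consists of at most $L^2$ scans, and each scan has its own segment of $n'$ consecutive samples.

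\medskip\noindent\textbf{Round.} Draw a tuple $(s,j,t,p,K,b')$ uniformly from the set given by
\[
 s\in Y,\qquad j\in\{1,\dots,L^2\},\qquad t,\,p,\,K^{-1}\in\{2^0,2^{-1},\dots,2^{-L}\},\qquad b'\in\{L^{-2},2L^{-2},\dots,d\}.
\]
The tuple is a guess that about $K$ cubes of level $j$, of mass $p$ and bias $t$, should be relabeled by $s$. Put $m:=144L/t^2$ and $\tau:=2m/p$. If $\tau>n'/2$, skip the round. Otherwise let $\cH_0:=\{[0,1)^d\}$ and perform the scans $i=1,\dots,j$, which produce sets $\cH_i$ of cubes of level $i$. Then set $g:=s$ on all cubes of $\cH_j$. If at some moment more than $S'$ tests are running, or some $\cH_i$ has more than $S'$ elements, abort the round and leave $g$ unchanged.

\medskip\noindent\textbf{Scan $i$.} Call a sample $(x,y)$ \emph{active} if $x\in\bigcup\cH_{i-1}$ and $g(x)\ne s$. Read the segment $T'$ times. In each reading, each active sample in the first half of the segment independently starts a test with probability
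\[
 \kappa_i:=\min\Bigl\{1,\frac{4\lambda_i}{n'pT'}\Bigr\},\qquad\text{where}\quad\lambda_i:=L^3\min\Bigl\{1,\frac{2^{\lceil b'i\rceil}}K\Bigr\}.
\]
Let $\cH_i$ consist of the cubes of level $i$ that contain a cube accepted by one of these tests.

\medskip\noindent\textbf{Test.} Let $Q$ be the cube of level $j$ that contains the starting sample. The test reads the subsequent active samples in $Q$ and maintains the sum $\Sigma_k$ of $sy$ over the first $k$ of them. As soon as $|\Sigma_k|\ge8\sqrt{kL}$ it stops, and it \emph{accepts} $Q$ if $\Sigma_k>0$. If this has not happened after $m$ such samples, or within $\tau$ positions of the stream, it stops without accepting.

\medskip
The classifier is stored as a list of labeled cubes in which later entries override earlier ones. We have chosen the powers of $L$ to keep the proofs short, and we make no claim about the practical performance of this version.

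\subsection{Comparison of Rates}\label{sec:comp}

In the first two comparisons we take $d\ge2$ and $b=d-1$, and we ignore logarithmic factors as well as arbitrarily small losses in the exponent.

\medskip\noindent\textbf{Localized SVMs.} For $\beta\ge(q+1)(1+\max\{d,\zeta\}-d)$, the best rate stated by Blaschzyk and Steinwart (2022, Theorem~2 and Remark~3 of the arXiv version) is $n^{-\beta/\sigma}$. The method keeps the sample and works with about $n^{d/\sigma}$ cells. For smaller $\beta$ their rate is strictly slower, and the case $\zeta=\infty$ is not covered. Theorem~\ref{thm:upper} gives $n^{-\beta/\sigma}$ in all these cases, in one pass and with $n^{(d-1)/\sigma}$ bits. By Theorem~\ref{thm:lower} and Remark~\ref{rem:G}, neither the rate nor the memory can be improved. For the typical values $\beta=2$ and $q=\zeta=1$ in the plane, this means excess risk $n^{-1/2}$ from $n^{1/4}$ bits. Our learner is a partitioning rule, and we do not claim that an SVM attains these bounds. $\blacktriangleleft$

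\medskip\noindent\textbf{Histogram rule.} The histogram rule needs only one pass. For $\beta=\alpha+\zeta$ and $q=\alpha/\zeta$, where $\alpha$ is the margin exponent, Blaschzyk and Steinwart (2018) obtain the exponent $\beta/(\alpha+2\zeta+d-\frac\zeta{1+\zeta})$. To reach excess risk $\varepsilon$ their rule uses $\varepsilon^{-d/\beta}$ counters. We obtain the exponent $\beta/(\alpha+2\zeta+d-1)$ with $\varepsilon^{-(d-1)/\beta}$ bits. $\blacktriangleleft$

\medskip\noindent\textbf{Tree-based classifiers.} Dyadic trees selected by empirical risk are known to adapt to the noise and to the complexity of the boundary, see Scott and Nowak (2006), Blanchard et al.\ (2007) and Binev et al.\ (2014). The term $n^{-\beta/\sigma}$ on its own is what this theory leads one to expect, and its lower bound is a standard hypercube argument; compare Garc\'ia and Petersen (2025) for noiseless labels. These methods, however, need the sample or the counts of all occupied cells of a fine grid. Streaming methods such as those of Domingos and Hulten (2000) and De Rosa et al.\ (2015) come with guarantees of a different kind, and the space bounds of Pham et al.\ (2024) and Ta and Vu (2026) concern the choice of a single split. Our test is the usual elimination rule, compare Even-Dar et al.\ (2006). Concentrating effort near a coarse estimate of the boundary is familiar from active learning, see Castro et al.\ (2005), where a geometric condition makes the boundary visible at coarse scales. We need no such condition. $\blacktriangleleft$

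\medskip\noindent\textbf{Memory lower bounds.} Quan and Lin (2022) determine the memory needed for optimal one-pass estimation of smooth regression functions. Trade-offs between memory and sample size are known for sparse and high-dimensional problems (Shamir, 2014; Steinhardt and Duchi, 2015; Dagan and Shamir, 2018; Brown et al., 2022) and for uniformity testing (Diakonikolas et al., 2019; Li and Lyu, 2025). We use the direct-sum principle of Bar-Yossef et al.\ (2004). The closest results to Lemma~\ref{lem:protocol} are the distributed data processing inequalities of Braverman et al.\ (2016) and Garg et al.\ (2026). There the players' inputs are independent under the null hypothesis. In our construction they share unknown biases under both hypotheses. These biases are drawn from priors with matching moments, a device taken from functional estimation (Lepski et al., 1999; Cai and Low, 2011). $\blacktriangleleft$

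\section{Proofs}\label{sec:proofs}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first check the resources. There are at most $L^{15}$ scans, so their segments fit into $D$. Each scan needs $T'-1$ restarts of the stream, which gives at most $1+L^{15}(T'-1)\le T$ passes. A cube together with its counters takes $O(dL^2)$ bits. The learner stores $O(L^{13}S')$ such records, and hence at most $S$ bits once $n$ exceeds a threshold depending on $d$. A sample is read only by tests started at one of the $m$ preceding active samples in its cube. The expected number of these tests is at most $m\kappa_i\le L^3$, because $\tau\le n'/2$. With balanced search trees, every step thus takes expected time polynomial in $L$.

For the risk bound we may assume that $n$ is large. Put $h:=L^{60/b}\rho^{1/\beta}$. If $h>1$ there is nothing to prove. Otherwise, as $\sigma\ge b$, the numbers $n$, $S$ and $nST$ exceed $h^{-\sigma}$, $h^{-b}$ and $h^{-\sigma-\mu}$, respectively, by a factor of at least $L^{60}$. Therefore
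\begin{equation}\label{eq:budget}
 n'\ge L^{11}h^{-\sigma},\qquad S'\ge L^{11}h^{-b},\qquad n'S'T'\ge L^{11}h^{-\sigma-\mu}.
\end{equation}
Let $g_k$ be the classifier after $k$ rounds and $\Phi_k:=\cE(g_k)\eins\{\cE(g_k)\ge h^\beta\}$. Every round uses fresh samples, so Proposition~\ref{prop:round} gives
\[
 \E\Phi_{k+1}\le(1-L^{-11}/C)\,\E\Phi_k+n^{-3}.
\]
For $k=L^{13}$ we get $\E\Phi_k\le e^{-L^2/C}+L^{13}n^{-3}\le n^{-1}\le h^\beta$. Hence $\E\,\cE(g_D)\le2h^\beta=2L^{60\beta/b}\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We bound the average risk under a prior on $\cP$, so we may fix the seed. The distributions are those of Lemma~\ref{lem:admissible}, built on the sets $Z$ of Lemma~\ref{lem:grid}.

\emph{Step 1: the first two terms.} Let $h=2^{-j}$ and $r=h$. Then $Z$ consists of $M\simeq h^{-b}$ regions with one point each, and $M\le h^{-b}$. Put $t:=h^{(1-\theta)\beta}$ and $p:=h^{\theta\beta+b}/4$, and draw independent uniform signs $\xi_z$. Every $z$ gets a satellite, and $2\eta-1$ equals $\xi_zt$ at the atom and $-\xi_zt$ at the satellite. We have $pt\le h^{\beta+b}$, $Mp\le t^q/4$ and, by \eqref{eq:normal}, $h^\zeta\le t$. So all these distributions belong to $\cP$.

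Comparing with uniformly random labels shows that one sample carries information at most $2Mpt^2$ about $\xi$. Thus
\[
 \sum_zI(\xi_z;g_D)\le I(\xi;g_D)\le\min\{S,\,2nMpt^2\}=\min\{S,\,Mnh^\sigma/2\}.
\]
If the right-hand side is at most $M/8$, then Pinsker's and Jensen's inequalities show that on average at least $M/4$ atoms are misclassified. This gives $\E\,\cE(g_D)\ge Mpt/4\simeq h^\beta$. The condition holds for some dyadic $h\simeq\max\{n^{-1/\sigma},S^{-1/b}\}$, which proves the claim for the first two terms of \eqref{eq:rate}.

\emph{Step 2: parameters for the third term.} We may now assume that $n$ is large and that the third term is strictly the largest. With $h_0:=\rho^{1/\beta}$ this means $nST=h_0^{-\sigma-\mu}$, $n>h_0^{-\sigma}$ and $S>h_0^{-b}$. It follows that
\[
 \mu>b,\qquad\delta>0,\qquad ST\le h_0^{-\mu},\qquad\log(1/h_0)\simeq\log n .
\]
Let $\ell:=\lceil32\ln n\rceil$ and choose a dyadic $h\simeq h_0\,\ell^{-(1+4\delta/\zeta)/\mu}$. By Lemma~\ref{lem:mu} there is an $x\in(0,1]$, independent of $h$, such that $r_0:=h^{1-x}$ satisfies $W_h(r_0)=h^{-\sigma-\mu}$. Let $r$ be the largest power of two not exceeding $r_0\ell^{-4/\zeta}$. Then $r/h$ is at least a positive power of $n$, and so are the numbers $G$ and $K$ of Lemma~\ref{lem:grid}. With $\psi:=\psi_h(r_0)\le1$ and a small constant $c_1>0$ we put
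\[
 t:=\psi\ell^{-2},\qquad u:=\psi\ell^{-4},\qquad p:=c_1\ell^{-4q}h^{\beta+b}/\psi .
\]
Then $r^\zeta\le u$ and $2tp\le h^{\beta+b}$. Since $h^\beta(r_0/h)^\delta\le\psi^{q+1}$, we also have $|Z|p\lesssim c_1u^q$. Hence \eqref{eq:admissible} holds with $v=2t$ if $c_1$ is small enough.

\emph{Step 3: the prior.} Let $J$ be uniform on $\{0,\dots,\ell-1\}$, and let $\alpha_0$ and $\alpha_1$ be the laws of $\cos((2J+1)\pi/\ell)$ and $\cos(2J\pi/\ell)$. Averaging over $\ell$ equidistant angles integrates trigonometric polynomials of degree less than $\ell$ exactly. So $\alpha_0$ and $\alpha_1$ have the same moments of order less than $\ell$. Put $w_*:=(1+\cos(\pi/\ell))/2$. Every point $w$ in either support satisfies $\ell^{-2}\le|w_*-w|\le2$. The event $w>w_*$ has probability $0$ under $\alpha_0$ and $1/\ell$ under $\alpha_1$.

Independently for each region $k$, let $a_k=0$ with probability $1/2$, and let $a_k$ be uniform on $\{1,\dots,G\}$ otherwise. Given these variables, draw $(w_z)_{z\in Z}$ independently, from $\alpha_1$ on the sheets $(k,a_k)$ with $a_k\ne0$ and from $\alpha_0$ elsewhere. At the atom of $z$ set $2\eta-1:=t(w_*-w_z)$. In each region attach one satellite, with $2\eta-1:=-t$, to a fixed point of the first sheet. By Lemma~\ref{lem:admissible} all these distributions belong to $\cP$.

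\emph{Step 4: reduction to a protocol.} Let $m_0:=\lfloor(t\ell)^{-2}\rfloor\ge\ell^2$, and cut $D$ into $N$ consecutive blocks of length $\lceil m_0/(6p)\rceil$, the last one possibly shorter. Then $N\lesssim1+nh^{\beta+b}\psi$. Moreover, \eqref{eq:W} gives
\[
 MG\simeq r^{-b}(r/h)^\delta\gtrsim\ell^{-4\delta/\zeta}h^{-\sigma-\mu}h^{\beta+b}\psi .
\]
Since $h^{\beta+b}\psi\ge h^\sigma$, we obtain
\begin{equation}\label{eq:ratio}
 \frac{STN}{MG}\lesssim\ell^{4\delta/\zeta}\bigl(STh^\mu+nSTh^{\sigma+\mu}\bigr)\lesssim\ell^{4\delta/\zeta}(h/h_0)^\mu\lesssim\ell^{-1}.
\end{equation}

The inputs $x_1,\dots,x_n$ and the labels observed away from the atoms are independent of $(a,w)$, and we condition on them. By \eqref{eq:chernoff}, with probability at least $1-n|Z|e^{-\ell^2/2}\ge1/2$ no block hits an atom more than $m_0$ times. Assume that this is the case.

If block $i$ hits the atom of $z$ exactly $k$ times, let $\cY_{z,i}$ be the set of $y\in Y^k$ with $|\sum_ly_l|\le1/(t\sqrt\ell)$. The sum of these $k$ labels has mean at most $2tm_0\le1/(2t\sqrt\ell)$ in absolute value. By Hoeffding's inequality, the label vector lies outside $\cY_{z,i}$ with probability at most $2e^{-\ell/8}$. For every $w$ we now replace the law of each label vector by its conditional law on $\cY_{z,i}$. This changes the expected excess risk by at most $2ne^{-\ell/8}\le2n^{-3}$. The new law is $P^{w_z}_{z,i}$, where
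\[
 P^\xi_{z,i}(y)\ \propto\ \prod_{l=1}^k\bigl(1+y_lt(w_*-\xi)\bigr),\qquad y\in\cY_{z,i}.
\]
For complex $|\xi|<3$ the product equals $\exp\bigl(t(w_*-\xi)\sum_ly_l+O(kt^2)\bigr)=1+O(\ell^{-1/2})$. So the normalized weights are holomorphic and satisfy \eqref{eq:flat} for large $n$.

The states of the learner at the ends of all blocks in all passes form the transcript $\Pi$ of a protocol in the sense of Section~\ref{sec:protocol}. It has at most $STN$ bits and determines $g_D$. Let $\mathbf Y_{k,a}$ collect the labels observed at the atoms of sheet $(k,a)$. For fixed $w$ these collections are independent, and hence $\sum_{k,a}I_w(\Pi;\mathbf Y_{k,a})\le STN$. Let $\mathrm{TV}_{k,a}$ be the total variation distance between the laws of $\Pi$ given $a_k=0$ and given $a_k=a$. We apply Lemma~\ref{lem:protocol} to each sheet. Conditioning on $a_k=0$ at most doubles a nonnegative expectation, so
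\[
 \frac1{MG}\sum_{k,a}\mathrm{TV}_{k,a}\le\frac{4STN}{MG}+K2^{2-\ell}\le\frac14
\]
for large $n$. Here we used \eqref{eq:ratio} and $K\lesssim h^{-b}\le n^2$.

\emph{Step 5: the risk.} Every misclassified atom costs at least $pu$. Let $F_{k,a}$ be the event that $g_D$ assigns the label $-1$ to fewer than $K/(4\ell)$ atoms of sheet $(k,a)$. If $a_k=0$, all atoms of region $k$ are positive, so each sheet for which $F_{k,a}$ fails contains at least $K/(4\ell)$ errors. If $a_k=a$, then with probability at least $1-e^{-K/(8\ell)}\ge3/4$ the sheet has at least $K/(2\ell)$ negative atoms, and then $F_{k,a}$ forces $K/(4\ell)$ errors. Consequently,
\begin{align*}
 \E\,\cE(g_D)&\ge\frac{puK}{4\ell}\sum_{k,a}\Bigl(\frac12\Pr(F_{k,a}^c\,|\,a_k=0)+\frac1{2G}\bigl(\Pr(F_{k,a}\,|\,a_k=a)-\tfrac14\bigr)\Bigr)\\
 &\ge\frac{puK}{8\ell G}\sum_{k,a}\bigl(\tfrac34-\mathrm{TV}_{k,a}\bigr)\ge\frac{puKM}{16\ell}\gtrsim\ell^{-4q-5}h^\beta .
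\end{align*}
The right-hand side is at least $\rho/(C\ell^C)$. Since $\rho\ge1/n$, the error $2n^{-3}$ from Step~4 is negligible, and the conditioning on the inputs costs a factor $2$.
\end{proof}

\begin{remark}\label{rem:G}
The distributions above have finite support. For $d\ge2$ and $b=d-1$ only Step~1 is needed, and there the boundary can be made a rectifiable set of positive $(d-1)$-dimensional measure. Replace each pair of an atom and a satellite by a cube of side $h/4$ and mass $2p$. Let its two halves carry the two values of $2\eta-1$, put $\eta=1/2$ on the face between them, and take a density proportional to the $(\beta-1)$-th power of the distance to this face. At scales $y<h$ we then have $\nu(\{\Delta_\eta<y\})\lesssim h^\beta(y/h)^\beta$, and there are $\lesssim M(h/y)^{d-1}$ near cubes of side $y$. So (MNE) and (B) persist. Evaluating $g_D$ at a random point of each cube, the rest of the argument is unchanged.
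\end{remark}

\subsection{Progress and Memory in a Single Round}

We fix $P\in\cP$ and a classifier $g$, and we write $\cE:=\cE(g)$. For a label $s$ and a cube $Q$ let
\[
 Q^g:=Q\cap\{g\ne s\},\qquad p_Q:=P_X(Q^g),\qquad u_Q:=\E(sy\,|\,x\in Q^g).
\]
Cubes with $p_Q=0$ almost surely receive no active samples and are ignored. Relabeling $Q$ by $s$ lowers the risk by $p_Qu_Q$. Hence $\sum_Qp_Qu_Q\le\cE$ for every family of disjoint cubes. If $Q$ is far, then $p_Q|u_Q|=\nu(Q^g)$. For a family $\cF$ of cubes we write $B(\cF):=\bigcup_{Q\in\cF}Q^g$. Throughout this subsection $n$ is large and $h\in(0,1]$ satisfies \eqref{eq:budget}.

\begin{proposition}[One round]\label{prop:round}
Let $g'$ be the result of one round started from $g$. Then $\cE(g')\le\cE$ with probability at least $1-n^{-3}$. If $\cE\ge h^\beta$, then moreover $\E\,\cE(g')\le(1-L^{-11}/C)\,\cE$.
\end{proposition}

The first lemma shows that one of the possible guesses is correct.

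\begin{lemma}[A good tuple]\label{lem:tuple}
If $\cE\ge h^\beta$, there are a tuple $(s,j,t,p,K,b')$ and a family $\cA$ of cubes of level $j$ such that $K\le|\cA|<2K$, all $Q\in\cA$ satisfy $u_Q\ge t$ and $p_Q\ge p$, and
\begin{equation}\label{eq:tuple}
 Kpt\gtrsim L^{-4}\cE,\qquad pt\gtrsim h^{\beta+b},\qquad pt^2\gtrsim h^\sigma,\qquad2^j\lesssim h^{-1},\qquad b\le b'\le b+L^{-2}.
\end{equation}
For each $i\le j$, the members of $\cA$ lie in $\lesssim\min\{2^{bi},K\}$ cubes of level $i$.
\end{lemma}

\begin{proof}
By (MNE) there is a level $j^*$ with $2^{j^*}\simeq h^{-1}$ whose near cubes have total $\nu$-mass at most $h^\beta/4$. Since $h^{-\sigma}\le n$, we have $j^*\le L^2$. The complement of these cubes is the disjoint union of the maximal far cubes of level at most $j^*$. Each of them has a near parent, so by (B) there are $\lesssim h^{-b}$ of them. For such a cube $Q$ take $s$ to be the sign of $2\eta-1$ on $Q$. Then $Q$ contributes $p_Qu_Q$ to $\cE$.

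Let $c_2>0$ be a small constant. The cubes with $p_Qu_Q<c_2h^{\beta+b}$ contribute at most $h^\beta/4$. Let $A$ be the union of the sets $Q^g$ with $u_Q<c_2h^{(1-\theta)\beta}$. Lemma~\ref{lem:margin} gives
\[
 \nu(A)\le c_2h^{(1-\theta)\beta}P_X(A)\lesssim c_2h^{(1-\theta)\beta}\nu(A)^\theta,
\]
and hence $\nu(A)\le h^\beta/4$. The remaining cubes contribute at least $\cE/4$. They satisfy $p_Qu_Q^2\gtrsim h^\sigma\ge L^{11}/n$, so $p_Q,u_Q\ge2^{-L}$.

Sort the remaining cubes by $s$, by their level $j$, and by the powers of two with $t\le u_Q<2t$ and $p\le p_Q<2p$. There are $\lesssim L^4$ classes, and we let $\cA$ be the one with the largest contribution. Choose $K$ and $b'$ as required, noting that $|\cA|\lesssim h^{-b}$ implies $K\le2^L$. The last assertion follows from (B), because every cube of level $i\ge1$ that contains a member of $\cA$ has a near parent.
\end{proof}

A \emph{potential test} is the test that an active sample in the first half of a segment would start. Its course depends on the segment, but not on the coins tossed during the scan.

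\begin{lemma}[Regular segments]\label{lem:regular}
Consider a scan with an arbitrary tuple satisfying $\tau\le n'/2$. Condition on everything that precedes it, and fix at most $n$ measurable sets $B$. With probability at least $1-n^{-5}$ the segment has the following properties.
\begin{itemize}
\item[i)] A potential test accepts $Q$ only if $u_Q\ge t/3$.
\item[ii)] A potential test of $Q$ reads $\lesssim L\min\{t^{-2},u_Q^{-2}\}$ samples.
\item[iii)] A cube $Q\subset\bigcup\cH_{i-1}$ of level $j$ with $u_Q\ge t$ and $p_Q\ge p$ has at least $n'p/4$ potential tests, and all of them accept.
\item[iv)] For each of the sets $B$ and each $k$, any $k$ consecutive positions contain at most $2kP_X(B)+10L$ samples in $B$.
\end{itemize}
\end{lemma}

\begin{proof}
Given the starting sample, the summands of $\Sigma_k$ are independent with mean $u_Q$. By Hoeffding's inequality, $|\Sigma_k-ku_Q|\le4\sqrt{kL}$ holds for all starting positions and all $k$, except with probability $2n^2e^{-8L}$. Assume this. Acceptance at some $k\le m$ implies $u_Q\ge4\sqrt{L/m}=t/3$, which is i). The stopping threshold is reached once $k\ge144L/u_Q^2$, which gives ii).

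If $u_Q\ge t$, the test cannot stop with a negative sum, and it accepts provided that $m$ active samples arrive in $Q$ within $\tau$ positions. There are at most $2n$ cubes of level $j$ with $p_Q\ge p$. By \eqref{eq:chernoff} and a union bound, except with probability $4n^2e^{-m/4}$ each of their sets $Q^g$ receives at least $m$ samples in any $\tau$ consecutive positions and at least $n'p/4$ samples in the first half. This proves iii). Finally, iv) follows from \eqref{eq:chernoff} and a union bound over at most $n^3$ events.
\end{proof}

We call a segment with these properties \emph{regular}. The next lemma is the place where near and far cubes are treated separately.

\begin{lemma}[Memory]\label{lem:memory}
Let $\cE\ge h^\beta$. A round with the tuple of Lemma~\ref{lem:tuple} is not skipped, it satisfies $\kappa_i<1$ for all $i$, and it is aborted with probability at most $1/n$.
\end{lemma}

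\begin{proof}
The first two claims follow from $\tau\simeq L/(pt^2)$ and $n'p\ge n'pt^2\gtrsim L^{11}$. Put $\gamma:=pt$. From $\lambda_i\lesssim L^32^{bi}/K$ and \eqref{eq:tuple} we get
\begin{equation}\label{eq:taukappa}
 \tau\kappa_i\simeq\frac{L\lambda_i}{n'T'\gamma^2}\lesssim\frac{L^8\,2^{bi}}{n'T'\gamma\,\cE}.
\end{equation}
We run the round without the abort rule and consider scan $i$. We assume that its segment and the preceding one are regular, where the sets in Lemma~\ref{lem:regular}~iv) are the $O(L^2)$ sets $B(\cdot)$ appearing below. All of them are determined before the scan.

\emph{The size of $\cH_i$.} Let $\cF_+$ consist of the cubes of level $j$ with $u_Q\ge t/3$. Then $P_X(B(\cF_+))\le3\cE/t\lesssim L^4Kp$. By i) and iv), the number of accepting tests is, given the segment, binomial with mean
\[
 \lesssim T'\kappa_i\,n'L^4Kp\lesssim L^4K\lambda_i\lesssim L^7h^{-b}\le S'/L .
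\]

\emph{The running tests.} Fix a moment of the scan, and let $V(\cF)$ be the number of potential tests running on a family $\cF$ of cubes of level $j$. These tests were started during the last $\tau+1$ positions. Those running on the same cube have read different numbers of samples. So iv) and ii) give
\begin{equation}\label{eq:two}
 V(\cF)\lesssim\tau P_X(B(\cF))+L,\qquad V(\cF)\lesssim\sum_{Q\in\cF}L\min\{t^{-2},u_Q^{-2}\}\lesssim\tau\sum_{Q\in\cF}\frac\gamma{|u_Q|}.
\end{equation}
We split the cubes of level $j$ in $\bigcup\cH_{i-1}$ into three groups.

\emph{(a) Near cubes.} There are $\lesssim h^{-b}$ of them, so $V\lesssim h^{-b}L/t^2\simeq h^{-b}\tau p$. As $\tau\le n'$, this gives $\kappa_iV\lesssim L^3h^{-b}$.

\emph{(b) Cubes inside a far member of $\cH_{i-1}$.} The unit cube is near, so this group is empty for $i=1$. For $i>1$, such a member contains a cube accepted in the previous scan, which has $u_Q>0$. Hence $s$ is the Bayes label on the whole member, and $g$ is wrong wherever it differs from $s$ there. The set $B(\cdot)$ of this group therefore has $\nu$-mass at most $\cE$, and $P_X$-mass $\lesssim\cE^\theta$ by Lemma~\ref{lem:margin}. Now \eqref{eq:tuple}, \eqref{eq:taukappa} and \eqref{eq:two} yield
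\[
 \kappa_iV\lesssim\frac{L^8h^{-b}\,\cE^{\theta-1}}{n'T'h^{\beta+b}}+L\le\frac{L^8h^{-\sigma-b}}{n'T'}+L .
\]

\emph{(c) Far cubes inside a near member of $\cH_{i-1}$.} For $i-1\le l<j$, let $\cF_l$ consist of those whose smallest near ancestor has level $l$. Put $r:=\max\{2^{-l},h\}\simeq2^{-l}$ and
\[
 \varphi(x):=\min\{x/r^\zeta,\ x^\theta\},
\]
where the first entry is omitted if $\zeta=\infty$. On $B(\cF_l)$ we have $\Delta_\eta\simeq r$ almost surely, and thus $|2\eta-1|\gtrsim r^\zeta$ by (LC). Together with (MNE) and Lemma~\ref{lem:margin} this gives $P_X(B(\cF_l))\lesssim\varphi(r^\beta)$, and so $V(\cF_l)\lesssim\tau\varphi(r^\beta)+L$.

We also claim that $V(\cF_l)\lesssim\tau\varphi(x)+L$ for $x:=|\cF_l|\gamma$. Since $|u_Q|\gtrsim r^\zeta$, the second bound in \eqref{eq:two} gives $V(\cF_l)\lesssim\tau x/r^\zeta$. By the same bound, the cubes with $|u_Q|\ge x^{1-\theta}$ contribute $\lesssim\tau x^\theta$. The other cubes form a family $\cF_l'$ with $\nu(B(\cF_l'))\le x^{1-\theta}P_X(B(\cF_l'))$. Lemma~\ref{lem:margin} then shows $P_X(B(\cF_l'))\lesssim x^\theta$, and the first bound in \eqref{eq:two} completes the proof of the claim.

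By (B) we have $|\cF_l|\lesssim2^{bl}2^{d(j-l)}\lesssim h^{-b}(r/h)^{d-b}$. As $\gamma h^{-\beta-b}\gtrsim1$, it follows that
\[
 \min\{x,r^\beta\}\lesssim\gamma h^{-\beta-b}\cdot h^\beta(r/h)^\delta .
\]
The function $\varphi$ is nondecreasing, $\varphi(ay)\le a\varphi(y)$ holds for $a\ge1$, and $\varphi(y)=y/\psi_h(r)$ for $y=h^\beta(r/h)^\delta$. With Lemma~\ref{lem:mu} we conclude
\[
 V(\cF_l)\lesssim\tau\gamma h^{-b}\frac{(r/h)^\delta}{\psi_h(r)}+L=\tau\gamma h^\beta r^bW_h(r)+L\lesssim\tau\gamma h^\beta2^{-bi}h^{-\sigma-\mu}+L .
\]
Hence \eqref{eq:taukappa} and $\cE\ge h^\beta$ give $\kappa_iV(\cF_l)\lesssim L^8h^{-\sigma-\mu}/(n'T')+L$.

There are at most $L^2$ values of $l$. Adding up, the number of running tests is, given the segment, binomial with mean
\[
 \lesssim L^3h^{-b}+\frac{L^{10}h^{-\sigma-\mu}}{n'T'}\lesssim\frac{S'}L
\]
by \eqref{eq:budget}. By \eqref{eq:chernoff}, each of the binomial variables considered exceeds $S'\ge L^{11}$ with probability at most $e^{-S'/2}$. A union bound over the at most $n^2$ moments of each scan and over the at most $L^2$ scans, together with Lemma~\ref{lem:regular}, finishes the proof.
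\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
The members of $\cH_j$ are cubes accepted in the last scan. By Lemma~\ref{lem:regular}~i), with probability at least $1-n^{-5}$ all of them have $u_Q>0$, whatever the tuple. This proves the first claim.

Now let $\cE\ge h^\beta$. The tuple of Lemma~\ref{lem:tuple} is drawn with probability $\gtrsim L^{-7}$. Assume that it is, and run the round without the abort rule. Let $\cA_i$ consist of the members of $\cA$ contained in $\bigcup\cH_i$, so that $\cA=\cA_0\supset\dots\supset\cA_j$. Suppose that the segment of scan $i$ is regular, and consider a cube of level $i$ that contains $k$ members of $\cA_{i-1}$. By iii) it is missing from $\cH_i$ with probability at most
\[
 (1-\kappa_i)^{kT'n'p/4}\le e^{-k\lambda_i}.
\]
Since $ke^{-k\lambda_i}\le1/\lambda_i$, the last assertion of Lemma~\ref{lem:tuple} gives
\[
 \E|\cA_{i-1}\setminus\cA_i|\lesssim\frac{\min\{2^{bi},K\}}{\lambda_i}+Kn^{-5}\lesssim\frac K{L^3}.
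\]
Summing over $i\le L^2$ and using Markov's inequality, we find $|\cA_j|\ge K/2$ with probability at least $1-C/L$. By Lemma~\ref{lem:memory} and the first claim, with probability at least $1/2$ the round is thus completed and lowers the risk by at least $Kpt/2\gtrsim L^{-4}\cE$. Altogether $\E\,\cE(g')\le(1-L^{-11}/C)\cE+n^{-3}$. The last term can be absorbed because $\cE\ge h^\sigma\ge1/n$.
\end{proof}

\subsection{Protocols and Matching Moments}\label{sec:protocol}

Let $Z$ be a finite set and $N\ge1$. For $z\in Z$ and $i\le N$ let $\cY_{z,i}$ be a finite set with complex weights $P^\xi_{z,i}(y)$ that sum to one. We assume that the weights are holomorphic in $|\xi|<3$, positive for real $\xi$, and satisfy
\begin{equation}\label{eq:flat}
 \bigl|P^\xi_{z,i}(y)/P^0_{z,i}(y)-1\bigr|\le1/10 .
\end{equation}
Given $w\in[-1,1]^Z$, let the variables $Y_{z,i}$ be independent with laws $P^{w_z}_{z,i}$. Player $i$ holds $(Y_{z,i})_{z\in Z}$. A \emph{protocol} produces a transcript $\Pi=(\Pi_1,\dots,\Pi_R)$, where $\Pi_k$ is a function of $\Pi_{<k}$ and of the input of a prescribed player $i(k)$. We write $I_w$ for mutual information, in nats, at a fixed $w$.

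\begin{lemma}\label{lem:protocol}
Let $\alpha_0,\alpha_1$ be distributions on $[-1,1]$ with the same moments of order less than $\ell$. Let $A\subset Z$ and $\mathbf Y_A:=(Y_{z,i})_{z\in A,\,i\le N}$. For $\iota=0,1$ let $\Lambda_\iota$ be a prior under which $(w_z)_{z\in A}$ has law $\alpha_\iota^{\otimes A}$ and is independent of the other coordinates, whose joint law does not depend on $\iota$. Then the total variation distance between the laws of $\Pi$ under $\Lambda_0$ and $\Lambda_1$ is at most
\[
 2\,\E_{w\sim\Lambda_0}I_w(\Pi;\mathbf Y_A)+|A|\,2^{2-\ell}.
\]
\end{lemma}

The bound does not involve $N$, although for large $N$ the players together hold enough data to tell the priors apart. The probability of a set of transcripts is holomorphic in each $w_z$, but off the real axis it may be exponentially large in $N$. The idea of the proof is to discount each transcript by the information it reveals. This makes the function bounded, so that the matching moments can be used.

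\begin{proof}
We may fix the coordinates of $w$ outside $A$. Write $v:=(w_z)_{z\in A}$ and $U_i:=(Y_{z,i})_{z\in A}$. The set of transcripts with positive probability does not depend on $v$, and we consider only these.

\emph{The discounted probability.} Fix $k$ and a value of $\Pi_{<k}$. The event that this value occurs is a product of events concerning the individual players. So the conditional law of $U:=U_{i(k)}$ has the form
\[
 Q^v(y)=\frac{a(y)\prod_{z\in A}P^{v_z}_{z,i(k)}(y_z)}{\sum_{y'}a(y')\prod_{z\in A}P^{v_z}_{z,i(k)}(y'_z)}
\]
with a function $a\ge0$ that does not depend on $v$. Likewise, the conditional probability $f_m(y)$ of $\Pi_k=m$, given the past and $U=y$, does not depend on $v$. Define
\[
 F_k^v(m):=\sum_yQ^v(y)f_m(y),\qquad D_k^v:=\sum_{y,y'}Q^v(y)Q^v(y')\sum_m\Bigl(\sqrt{f_m(y)}-\sqrt{f_m(y')}\Bigr)^2 .
\]
Both quantities also depend on the past. For a set $E$ of transcripts let
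\[
 \Psi(v):=\sum_{(m_1,\dots,m_R)\in E}\ \prod_{k=1}^RF^v_k(m_k)\,e^{-D_k^v}.
\]

For real $v$ we have $\Psi(v)=\E_v\bigl[\eins_E(\Pi)\exp(-\sum_kD_k^v)\bigr]$. Moreover,
\[
 D_k^v=2\sum_m\operatorname{Var}_{Q^v}\sqrt{f_m}\le2\,\E_{Q^v}\sum_m\Bigl(\sqrt{f_m(U)}-\sqrt{F_k^v(m)}\Bigr)^2\le2\,\E_{Q^v}\mathrm{KL}\bigl(f_\cdot(U)\,\|\,F_k^v\bigr).
\]
Averaging over the past gives $\E_vD_k^v\le2I_w(\Pi_k;U_{i(k)}\,|\,\Pi_{<k})\le2I_w(\Pi_k;\mathbf Y_A\,|\,\Pi_{<k})$. By the chain rule and $e^{-x}\ge1-x$,
\begin{equation}\label{eq:sandwich}
 \Pr\nolimits_v(\Pi\in E)-2I_w(\Pi;\mathbf Y_A)\le\Psi(v)\le\Pr\nolimits_v(\Pi\in E).
\end{equation}

\emph{Boundedness in a complex disc.} Let one coordinate $v_z=\xi$ range over $|\xi|<3$, and keep the others fixed in $[-1,1]$. We indicate only the dependence on $\xi$. In this paragraph $U$ and $U'$ are independent with law $Q^0$. By \eqref{eq:flat}, $Q^\xi$ is holomorphic in $\xi$ and has the form $Q^\xi=\chi\,Q^0$, where
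\[
 |\chi-1|\le\frac{2/10}{9/10}\le\frac14,\qquad\E\chi(U)=1 .
\]
Put $d_m:=\E\bigl(\sqrt{f_m(U)}-\sqrt{f_m(U')}\bigr)^2$, so that $\sum_md_m=D_k^0$. We have $\re F_k^\xi(m)\ge\frac34F_k^0(m)$. Since $\im\chi(U)$ has mean zero, Jensen's inequality and the Cauchy--Schwarz inequality give
\[
 |\im F_k^\xi(m)|\le\tfrac14\E|f_m(U)-F_k^0(m)|\le\tfrac14\E|f_m(U)-f_m(U')|\le\tfrac12\sqrt{d_mF_k^0(m)} .
\]
A complex number $F$ with $\re F>0$ satisfies $|F|\le\re F+(\im F)^2/(2\re F)$. Hence $|F_k^\xi(m)|\le\re F_k^\xi(m)+d_m/6$, and summing over $m$ yields
\[
 \sum_m|F_k^\xi(m)|\le1+D_k^0/6 .
\]
On the other hand, $\re(\chi(y)\chi(y'))\ge1-\frac14-\frac14-\frac1{16}=\frac7{16}$, and so $\re D_k^\xi\ge\frac7{16}D_k^0$. It follows that
\[
 \sum_m\bigl|F_k^\xi(m)\,e^{-D_k^\xi}\bigr|\le(1+D_k^0/6)\,e^{-7D_k^0/16}\le1
\]
for every $k$ and every past. Summing successively over $m_R,\dots,m_1$, we obtain $|\Psi|\le1$ on the disc.

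\emph{Exchanging the priors.} By Cauchy's estimate, the coefficient of $\xi^l$ in the Taylor series of $\Psi$ has modulus at most $2^{-l}$. Changing the law of $v_z$ from $\alpha_0$ to $\alpha_1$ therefore changes $\E\Psi(v)$ by at most $2\sum_{l\ge\ell}2^{-l}=2^{2-\ell}$. We do this for one $z\in A$ after the other. With \eqref{eq:sandwich} we get
\[
 \Pr\nolimits_{\Lambda_1}(\Pi\in E)\ge\E_{\Lambda_1}\Psi\ge\E_{\Lambda_0}\Psi-|A|2^{2-\ell}\ge\Pr\nolimits_{\Lambda_0}(\Pi\in E)-2\,\E_{\Lambda_0}I_w(\Pi;\mathbf Y_A)-|A|2^{2-\ell}.
\]
As $E$ was arbitrary, the lemma follows.
\end{proof}

\appendix
\section*{Appendix A.}

Here we record two standard consequences of the margin conditions.

\begin{lemma}\label{lem:margin}
\begin{itemize}
\item[i)] Under \textup{(NE)}, every measurable set $A$ satisfies $P_X(A)\lesssim\nu(A)^\theta$, where $0^0:=1$.
\item[ii)] If \textup{(MNE)} and \textup{(LC)} hold with $\beta>\zeta$, and if $P_X(X_0)=0$, then \textup{(NE)} holds with exponent $\beta/\zeta-1$ and a possibly larger constant.
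\end{itemize}
\end{lemma}

\begin{proof}
For i) use $P_X(A)\le\nu(A)/u+(cu)^q$ and let $u$ decrease to $\nu(A)^{1-\theta}$. For ii) note that $\Delta_\eta<(cu)^{1/\zeta}$ holds almost surely on $\{u/2\le|2\eta-1|<u\}$. This set therefore has $\nu$-mass $\lesssim u^{\beta/\zeta}$ and $P_X$-mass $\lesssim u^{\beta/\zeta-1}$. Now sum over $u,u/2,u/4,\dots$
\end{proof}

\section*{Appendix B.}

Here we compute the memory exponent and construct the distributions for the lower bound.

\begin{lemma}[Memory exponent]\label{lem:mu}
For $h\in(0,1]$ the maximum of $W_h$ over $[h,1]$ equals $h^{-\sigma-\mu}$. It is attained at $r=h^{1-x}$ for some $x\in[0,1]$ that does not depend on $h$, and $x>0$ if $\mu>b$.
\end{lemma}

\begin{proof}
We have $W_h(h^{1-x})=h^{-f(x)}$ with
\[
 f(x)=\beta+b+b(1-x)+\delta x+\min\{\zeta(1-x),\,(1-\theta)(\beta-\delta x)\},
\]
where the first entry of the minimum is omitted if $\zeta=\infty$. By \eqref{eq:normal} the minimum equals its second entry on $[0,\omega]$, so that $f(x)=\sigma+b+x(\theta\delta-b)$ there. If $\omega<1$, the minimum equals its first entry on $[\omega,1]$. Then $f$ is affine on this interval, and $f(1)=\sigma+\delta-(1-\theta)\beta$. If $\omega=1$, the third entry in the definition of $\mu$ is at most the second. In both cases $\max f=\sigma+\mu$, while $f(0)=\sigma+b$.
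\end{proof}

\begin{lemma}[Regions and sheets]\label{lem:grid}
Let $h=2^{-j}\le r=2^{-i}\le1$. There is a set $Z\subset(h\mathbb Z)^d\cap[0,1)^d$ divided into $M$ \emph{regions}, each of which is divided into $G$ \emph{sheets} of $K$ points, with the following properties.
\begin{itemize}
\item[i)] $M\simeq r^{-b}$, $M\le r^{-b}$, $G\simeq(r/h)^\delta$ and $K\simeq(r/h)^b$. If $r=h$, then $G=K=1$.
\item[ii)] Each region lies in one cube of level $i$.
\item[iii)] A cube of level $l\le j$ contains $\lesssim2^{(b+\delta)(j-l)}$ points of $Z$.
\item[iv)] A union of sheets, at most one from each region, meets at most $2^{bl}$ cubes of level $l\le j$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\varrho:=b+\delta\le d$. A grid point has $d$ binary digits at each level $l=1,\dots,j$. At level $l$ we allow only the first $\lfloor\varrho l\rfloor-\lfloor\varrho(l-1)\rfloor\le d$ of them to be nonzero, which gives iii). List the allowed digits in order of their level. Call the $k$-th one \emph{tangential} if $\lfloor kb/\varrho\rfloor>\lfloor(k-1)b/\varrho\rfloor$, and \emph{normal} otherwise. The first $l$ levels contain $\lfloor\lfloor\varrho l\rfloor b/\varrho\rfloor\in(bl-2,bl]$ tangential digits and $\delta l+O(1)$ normal digits.

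Let $Z$ consist of the points whose normal digits of level at most $i$ vanish. The tangential digits of level at most $i$ specify the region. The normal digits of the higher levels specify the sheet, and the remaining digits specify the point in the sheet. This gives i) and ii). In the situation of iv) the region determines the sheet. So the cube of level $l$ that contains a point is determined by the tangential digits of the first $l$ levels.
\end{proof}

For $z\in Z$ we call $z/2$ the \emph{atom} of $z$, and $z/2+(h/4,0,\dots,0)$ its \emph{satellite}.

\begin{lemma}[Admissible distributions]\label{lem:admissible}
Let $P_X$ put mass $p$ on every atom and on some of the satellites, and the remaining mass on $x_*:=(3/4,\dots,3/4)$. Let $\eta(x_*)=1$, and let $0<u\le|2\eta-1|\le v$ at all other points of the support. Suppose that in each region both classes occur and that the negative points belong to at most two of its sheets. If
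\begin{equation}\label{eq:admissible}
 |Z|p\le u^q/4,\qquad pv\le h^{\beta+b},\qquad r^\zeta\le u,
\end{equation}
then $P\in\cP$ for all $c\ge c_0(d,b,\beta,q,\zeta)$.
\end{lemma}

\begin{proof}
The points other than $x_*$ have total mass at most $u^q/2$ and satisfy $|2\eta-1|\ge u$. This gives (NE). At these points $\Delta_\eta\le\sqrt d\,r$, and $\Delta_\eta(x_*)\le\sqrt d$, which gives (LC). By Lemma~\ref{lem:grid}~iv), the negative points meet $\lesssim2^{b\min\{l,j\}}$ cubes of any level $l$. Every near cube is one of these or a neighbor of one, so (B) holds.

It remains to bound $\nu(\{\Delta_\eta<y\})$. Since $\Delta_\eta\ge h/4$ and $\nu\le1$, only $h/4<y\le1/4$ needs to be considered, and then $x_*$ does not contribute. A point with $\Delta_\eta<y$ lies within distance $y$ of a negative point. By Lemma~\ref{lem:grid}~iii) and iv) there are $\lesssim y^{-b}(y/h)^{b+\delta}$ such points. Each has $\nu$-mass at most $h^{\beta+b}$. Since $\delta\le\beta$, we obtain
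\[
 \nu(\{\Delta_\eta<y\})\lesssim h^\beta(y/h)^\delta\lesssim y^\beta .
\]
None of the constants in this proof or in Lemma~\ref{lem:grid} depends on $c$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Z.~Bar-Yossef, T.~S.~Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J.\ Comput.\ System Sci.}, 68, 2004.
\item P.~Binev, A.~Cohen, W.~Dahmen, and R.~DeVore. Classification algorithms using adaptive partitioning. \emph{Ann.\ Statist.}, 42, 2014.
\item G.~Blanchard, C.~Sch\"afer, Y.~Rozenholc, and K.-R.~M\"uller. Optimal dyadic decision trees. \emph{Mach.\ Learn.}, 66, 2007.
\item I.~Blaschzyk and I.~Steinwart. Improved classification rates under refined margin conditions. \emph{Electron.\ J.\ Stat.}, 12, 2018. arXiv:1610.09109.
\item I.~Blaschzyk and I.~Steinwart. Improved classification rates for localized SVMs. \emph{J.\ Mach.\ Learn.\ Res.}, 23(165), 2022. arXiv:1905.01502.
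\item M.~Braverman, A.~Garg, T.~Ma, H.~L.~Nguyen, and D.~P.~Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
\item G.~Brown, M.~Bun, and A.~Smith. Strong memory lower bounds for learning natural models. \emph{COLT}, 2022.
\item T.~T.~Cai and M.~G.~Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann.\ Statist.}, 39, 2011.
\item R.~Castro, R.~Willett, and R.~Nowak. Faster rates in regression via active learning. \emph{NIPS}, 2005.
\item Y.~Dagan and O.~Shamir. Detecting correlations with little memory and communication. \emph{COLT}, 2018.
\item R.~De Rosa, F.~Orabona, and N.~Cesa-Bianchi. The ABACOC algorithm: a novel approach for nonparametric classification of data streams. arXiv:1508.04912, 2015.
\item I.~Diakonikolas, T.~Gouleakis, D.~M.~Kane, and S.~Rao. Communication and memory efficient testing of discrete distributions. \emph{COLT}, 2019.
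\item P.~Domingos and G.~Hulten. Mining high-speed data streams. \emph{KDD}, 2000.
\item E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{J.\ Mach.\ Learn.\ Res.}, 7, 2006.
\item J.~Garc\'ia and P.~Petersen. Minimax learning rates for estimating binary classifiers under margin conditions. arXiv:2505.10628, 2025.
\item S.~Garg, J.~Hastings, C.~Pabbaraju, and V.~Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
\item O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab.\ Theory Related Fields}, 113, 1999.
\item Q.~Li and X.~Lyu. Multi-pass streaming lower bounds for uniformity testing. arXiv:2511.03960, 2025.
\item E.~Mammen and A.~B.~Tsybakov. Smooth discrimination analysis. \emph{Ann.\ Statist.}, 27, 1999.
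\item M.~Meister and I.~Steinwart. Optimal learning rates for localized SVMs. \emph{J.\ Mach.\ Learn.\ Res.}, 17, 2016.
\item H.~Pham, H.~Ta, and H.~T.~Vu. Constructing decision trees from data streams. arXiv:2403.19867, 2024.
\item M.~Quan and Z.~Lin. Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668, 2022.
\item C.~Scott and R.~D.~Nowak. Minimax-optimal classification with dyadic decision trees. \emph{IEEE Trans.\ Inform.\ Theory}, 52, 2006.
\item O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{NIPS}, 2014.
\item J.~Steinhardt and J.~Duchi. Minimax rates for memory-bounded sparse linear regression. \emph{COLT}, 2015.
\item I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.
\item H.~Ta and H.~T.~Vu. Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394, 2026.
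\item P.~Thomann, I.~Blaschzyk, M.~Meister, and I.~Steinwart. Spatial decompositions for large scale SVMs. \emph{AISTATS}, 2017.
\end{list}}

\end{document}
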